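\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\title{Strongly total compatible extensions of fuzzy relations: a dichotomy and three thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill\rule{2mm}{2mm}\vspace*{5mm}}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
We study when a fuzzy relation has a $\ast$--transitive, $\ast$--compatible extension in which any two alternatives are comparable to degree at least $t$. For $t=1$ and a left--continuous t--norm $\ast$ there is a dichotomy. For the G\"odel t--norm, consistency is necessary and sufficient, as in Suzumura's theorem. For every other t--norm the problem is NP--hard, even for finite fuzzy preorders. For continuous t--norms all degrees $t$ are classified. In the \L ukasiewicz case every consistent relation reaches degree $1/2$. For finite rational data, existence is decidable in polynomial time up to degree $2/3$, and the best degree can be approximated within the factor $3/4$. The first constant is optimal, and so are the other two unless $\mathrm{P}=\mathrm{NP}$.
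\end{abstract}

\noindent\textbf{Keywords}: compatible extension, fuzzy consistency, strong totality, t--norm, computational complexity

\section{Introduction}

The theorems of Szpilrajn \cite{szpilrajn}, Hansson \cite{hansson} and Suzumura \cite{suzumura} show that, for crisp preferences, totality costs nothing. If a relation can be extended to a transitive one without losing a strict preference, then it can be so extended to a total and transitive one. This is why a condition on cycles suffices to test the rationality of choice \cite{richter}. Duggan \cite{duggan} gave a common generalization of these extension theorems.

Fuzzy extension theorems go back to Zadeh \cite{zadeh} and to H\"ohle and Blanchard \cite{hohle}. Georgescu \cite{georgescu} defined $\ast$--compatible extensions and $\ast$--consistency for a left--continuous t--norm $\ast$, and obtained versions of the three classical theorems for the G\"odel t--norm. Alcantud and D\'iaz \cite{alcantud} studied extensions of fuzzy preorders with prescribed comparisons, and Richter's theorem is examined in the fuzzy setting in \cite{martinetti}.

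The extensions $Q$ produced in \cite{georgescu} are total in a weak sense: one of $Q(x,y)$, $Q(y,x)$ is positive, however small it may be. The theory of fuzzy weak orders \cite{compendium}, and models of fuzzy social choice such as \cite{raventos}, need strong totality: one of the two values equals $1$. Between these notions lies the indicator $\bigwedge_{x\ne y}(Q(x,y)\vee Q(y,x))$. The second open problem of \cite{georgescu} asks for extension theorems in terms of indicators.

The closest earlier result is due to Bodenhofer and Klawonn \cite{bk}. They consider extensions which keep a similarity relation fixed, and show that strongly total ones always exist for the minimum but may fail to exist for other t--norms. Such a failure does not exclude a theorem of Suzumura's type, since a stronger consistency condition might still recognize the relations which can be extended.

In this paper we determine when an efficiently testable condition exists, assuming $\mathrm P\ne\mathrm{NP}$. Call \emph{$t$--completion} of $R$ a reflexive, $\ast$--transitive, $\ast$--compatible extension whose indicator is at least $t$. Our first main result (Theorem \ref{thm:A}) is that, for every left--continuous t--norm except the minimum, the existence of a $1$--completion is NP--hard to decide, even if $R$ is already reflexive and $\ast$--transitive.

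The second main result (Theorem \ref{thm:B}) covers every continuous t--norm and every $t\in(0,1]$. Let $[0,g]$ be the largest initial interval of idempotents, and let $t^k$ be the $k$-th power of $t$ under $\ast$. Three consecutive powers decide three questions.

\begin{center}
\begin{tabular}{|p{6.3cm}|c|c|}
\hline
Question & Yes, if & Otherwise\\ \hline
Has every $\ast$--consistent relation a $t$--completion? & $t^2\le g$ & no\\ \hline
Is the existence of a $t$--completion decidable in polynomial time? & $t^3\le g$ & NP--hard\\ \hline
Can a $t$--completion be found in polynomial time when a $1$--completion exists? & $t^4\le g$ & NP--hard\\ \hline
\end{tabular}
\end{center}

\noindent The last two rows concern finite universes, and an evaluation of $\ast$ or a comparison counts as one step. When $t^3\le g$ we also obtain an explicit condition on cycles, valid on any universe.

Related hardness results are known for symmetric data: the unit interval sandwich problem \cite{gks} and the fitting of Robinson matrices \cite{chepoi}. There one may require two objects to be far apart without saying which comes first. Compatibility bounds a value from above only when the direction of preference is already given, and our reduction is of a different kind.

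Sections 2 and 3 contain the classical theorems and the preliminaries. Section 4 treats the cases $t^2\le g$ and $t^3\le g$, and Section 5 the case $t^4\le g$. Section 6 gives the reduction on which all the hardness results rest, and the two main theorems. In Section 7 they are applied to the \L ukasiewicz and product t--norms and to fuzzy choice functions.

\section{Extension theorems for crisp relations}

This section lists the crisp results with which ours should be compared.

For a relation $R$ on a set $X$, let $P_R$ be the set of pairs $(x,y)\in R$ with $(y,x)\notin R$. A relation $Q$ is a \emph{compatible extension} of $R$ if $R\subseteq Q$ and $P_R\subseteq P_Q$. The relation $R$ is \emph{consistent} if its transitive closure is such an extension. A \emph{preorder} is a reflexive and transitive relation.

\begin{theorem}\cite{szpilrajn}, \cite{hansson}
(Szpilrajn, Hansson) Every preorder has a compatible extension which is a total preorder.
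\end{theorem}

\begin{theorem}\cite{suzumura}
(Suzumura) The relations having a total preorder among their compatible extensions are exactly the consistent ones.
\end{theorem}

A choice function selects a non--empty subset of each menu in a given family. It is \emph{rationalized} by $Q$ if it always selects exactly the $Q$--greatest elements.

\begin{theorem}\label{thm:richter}\cite{richter}
(Richter) A choice function rationalized by a preorder is also rationalized by a total preorder.
\end{theorem}

\section{Preliminaries on t--norms and completions}

Here we fix the terminology and state the known facts used in the proofs.

Throughout, $\ast$ is a left--continuous t--norm, so it distributes over suprema. We write $a^0=1$, $a^{k+1}=a^k\ast a$, and $r^+=\max(r,0)$ for a real number $r$. Put
\[
g=\sup\{c\in[0,1]\mid b\ast b=b\text{ for all }b\le c\}.
\]
By monotonicity $g$ is idempotent, and $c\ast g=c$ for $c\le g$. We have $g=1$ exactly for the G\"odel t--norm $\wedge$.

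If $\ast$ is continuous, the non--idempotent elements form disjoint open intervals $(\alpha,\beta)$, called the \emph{components} of $\ast$. We use the ordinal sum theorem in the following form, in which the additive generator of a component is extended by constants.

\begin{lemma}\label{lem:gen}\cite{klement}
Let $(\alpha,\beta)$ be a component of a continuous t--norm. There are $M\in(0,\infty]$ and a continuous map $f:[0,1]\to[0,M]$, equal to $M$ on $[0,\alpha]$, strictly decreasing on $[\alpha,\beta]$ and zero on $[\beta,1]$, such that
\[
f(b\ast c)=\min(f(b)+f(c),M)\quad\text{for all }b,c\in[0,1].
\]
\end{lemma}

\begin{remark}\label{rem:gen}
If $\ast$ is continuous and $t^k>g$, there is a non--idempotent $c\le t^k$. For the component containing $c$ we have $f(t^k)\le f(c)<M$, hence $kf(t)<M$.
\end{remark}

A \emph{fuzzy relation} on $X$ is a map $R:X^2\to[0,1]$, and $R\subseteq Q$ means $R\le Q$ pointwise. We call $R$ a \emph{fuzzy preorder} if $R(x,x)=1$ and $R(x,y)\ast R(y,z)\le R(x,z)$ for all $x,y,z$. If $R,Q$ are fuzzy preorders and $c\in[0,1]$, then the pointwise combinations $R\wedge Q$, $R\ast Q$ and $R\vee c$ are fuzzy preorders. The least fuzzy preorder containing $R$ is denoted by $\overline R$. Its value at $(x,y)$ is the supremum of the $\ast$--products of values of $R$ along the walks from $x$ to $y$, the empty walk having value $1$.

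\begin{definition}\cite{georgescu}
$Q$ is a $\ast$--compatible extension of $R$ if $R\subseteq Q$ and
\begin{equation}\label{eq:comp}
Q(y,x)\ast R(x,y)\le R(y,x)\quad\text{for all }x,y\in X.
\end{equation}
$R$ is $\ast$--consistent if $\overline R$ is a $\ast$--compatible extension of $R$.
\end{definition}

In \cite{georgescu}, inequality (\ref{eq:comp}) is written with the residuum, and the closure is not required to be reflexive. Neither point makes a difference, since putting $1$ on the diagonal of $Q$ preserves both $\ast$--transitivity and (\ref{eq:comp}). Note that
\begin{equation}\label{eq:keep}
R(x,y)=1\quad\text{implies}\quad Q(x,y)=1\ \text{ and }\ Q(y,x)=R(y,x)
\end{equation}
for every $\ast$--compatible extension $Q$ of $R$.

\begin{definition}
Let $t\in[0,1]$. A fuzzy preorder $Q$ is $t$--total if $Q(x,y)\vee Q(y,x)\ge t$ for all $x,y$, and strongly total if it is $1$--total. A $t$--completion of $R$ is a $t$--total fuzzy preorder which is a $\ast$--compatible extension of $R$.
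\end{definition}

Every fuzzy preorder is $\ast$--consistent. So is every relation $R$ with a $t$--completion $Q$, because $\overline R\subseteq Q$.

\begin{remark}
In algorithmic statements $X$ is finite, and $\ast$ and $t$ are fixed. Our algorithms use the constants $t$ and $g$, and an evaluation of $\ast$ or a comparison counts as one step. For the G\"odel and \L ukasiewicz t--norms with rational data this gives polynomial time in the usual sense. The Floyd--Warshall algorithm computes $\overline R$, so $\ast$--consistency is decidable in polynomial time. Our hardness proofs are ordinary polynomial reductions. They produce relations with values in a fixed finite set, so they need no assumption on the computability of $\ast$.
\end{remark}

Linear inequalities with rational coefficients can be solved in polynomial time \cite{schrijver}, and $3$--colourability of graphs is NP--complete \cite{gjs}. We also need the following criterion.

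\begin{lemma}\label{lem:2sat}\cite{apt}
Consider a finite set of propositional clauses $\xi\vee\zeta$, where $\xi,\zeta$ are literals, possibly equal. For each clause draw arrows from $\neg\xi$ to $\zeta$ and from $\neg\zeta$ to $\xi$. The set is satisfiable iff no closed directed walk contains a literal and its negation. In polynomial time one can decide this and, if possible, find a satisfying assignment.
\end{lemma}

\section{Completions and obstructions}

In this section the search for a $t$--completion is reduced to the search for a tournament avoiding certain sets of arcs. The universe $X$ is arbitrary.

We begin with the degrees for which consistency suffices. The proof follows the usual method of adding one pair to a maximal extension \cite{szpilrajn}, \cite{bk}, \cite{georgescu}.

\begin{proposition}\label{prop:two}
If $t^2\le g$, every $\ast$--consistent relation $R$ has a $t$--completion. For finite $X$ it can be found in polynomial time.
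\end{proposition}

\begin{proof}
Let $\mathcal C$ be the family of fuzzy preorders which are $\ast$--compatible extensions of $R$. It contains $\overline R$. Let $Q\in\mathcal C$, and suppose that $Q(y,x)\le Q(x,y)<t$ for some $x,y$. The relation
\[
Q'(u,v)=Q(u,v)\vee\big(Q(u,x)\ast t\ast Q(y,v)\big)
\]
is a fuzzy preorder containing $Q$, and $Q'(x,y)\ge t$.

For $u,v\in X$ put $c=Q(y,v)\ast R(v,u)\ast Q(u,x)$. Then $c\le Q(y,x)\le Q(x,y)<t$. Hence $c\ast t\le g$, so $c\ast t$ is idempotent and
\[
c\ast t=(c\ast t)^2\le c\ast Q(x,y)\le Q(u,v)\ast R(v,u)\le R(u,v).
\]
Therefore $Q'\in\mathcal C$.

By left--continuity, $\mathcal C$ is closed under suprema of non--empty chains. Zorn's lemma gives a maximal member, which is $t$--total by the above. For finite $X$, start with $\overline R$ and pass from $Q$ to $Q'$ at most once for each pair.
\end{proof}

\begin{example}\label{ex:four}
Let $\ast$ be continuous and $t^2>g$. By Remark \ref{rem:gen}, some component has $2f(t)<M$. Choose $a$ with $f(t)<f(a)<M/2$, so that $a^2<a\ast t$. On $\{x,y,u,v\}$, in this order, let
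\[
R=\begin{pmatrix}1&a&a&1\\ a&1&1&a\\ a&a^2&1&a\\ a^2&a&a&1\end{pmatrix}.
\]
This is a fuzzy preorder. By (\ref{eq:keep}), a $t$--completion $Q$ would have $Q(u,y)=Q(v,x)=a^2$. But $Q(x,y)\ge t$ gives $Q(u,y)\ge a\ast t$, and $Q(y,x)\ge t$ gives $Q(v,x)\ge a\ast t$. So $R$ has no $t$--completion.
\end{example}

An \emph{arc} is a pair $\xi=(u,v)$ of distinct alternatives, and $\xi^{-1}=(v,u)$. A \emph{tournament} is a set of arcs containing exactly one of $\xi,\xi^{-1}$ for every arc $\xi$.

\begin{definition}
A sequence of arcs $(u_1,v_1),\ldots,(u_k,v_k)$, $k\ge1$, is a $t$--obstruction for $R$ if, for some $x,y\in X$, the number
\begin{equation}\label{eq:omega}
\omega=t^k\ast\overline R(y,u_1)\ast\overline R(v_1,u_2)\ast\cdots\ast\overline R(v_{k-1},u_k)\ast\overline R(v_k,x)\ast R(x,y)
\end{equation}
satisfies $\omega>R(y,x)\vee g$. A tournament is $t$--admissible if there is no $t$--obstruction all of whose arcs belong to it.
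\end{definition}

\begin{remark}\label{rem:length}
If $t^k\le g$, every $t$--obstruction has fewer than $k$ terms. For finite $X$ the obstructions can then be listed in polynomial time.
\end{remark}

The definition ignores violations of compatibility at levels up to $g$. The next proposition shows that these can always be repaired.

\begin{proposition}\label{prop:tour}
A $\ast$--consistent relation $R$ has a $t$--completion iff there is a $t$--admissible tournament. For finite $X$, a $t$--completion can be computed from such a tournament in polynomial time.
\end{proposition}

\begin{proof}
Let $Q$ be a $t$--completion, and choose a tournament whose arcs $(u,v)$ satisfy $Q(u,v)\ge t$. For arcs of this tournament, $\omega\le Q(y,x)\ast R(x,y)\le R(y,x)$. So it is $t$--admissible.

Conversely, let $A$ be $t$--admissible. By Proposition \ref{prop:two}, $R$ has a $g$--completion $Q_0$. Since $g$ is idempotent, $W=\{(u,v)\mid Q_0(u,v)\ge g\}$ is a total crisp preorder. Let $A'\subseteq W$ be the tournament which agrees with $A$ inside each indifference class of $W$, and with $W$ between classes. Let $Q$ be the least fuzzy preorder which contains $R$ and is at least $t$ on $A'$. It is $t$--total.

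By left--continuity and the $\ast$--consistency of $R$, inequality (\ref{eq:comp}) will follow if $\omega\le R(y,x)$ for every product (\ref{eq:omega}) with arcs in $A'$.

Suppose $\omega>g$. Then every factor exceeds $g$. Since $\overline R\subseteq Q_0$ and $A'\subseteq W$, each step of the closed walk $y,u_1,v_1,\ldots,u_k,v_k,x,y$ lies in $W$. The walk therefore stays in one indifference class, and the arcs $(u_i,v_i)$ belong to $A$. Admissibility gives $\omega\le R(y,x)\vee g$, hence $\omega\le R(y,x)$.

Suppose $\omega\le g$. Since $Q_0(u_i,v_i)\ge g$ for all $i$,
\[
\omega=\omega\ast g^k\le Q_0(y,x)\ast R(x,y)\le R(y,x).
\]
For finite $X$, each step of the construction takes polynomial time.
\end{proof}

Say that an arc $\xi$ \emph{forces} an arc $\zeta$ if $\{\xi,\zeta^{-1}\}$ is the set of terms of a $t$--obstruction. The case $\xi=\zeta^{-1}$ is allowed.

\begin{theorem}\label{thm:three}
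Let $\ast$ be left--continuous and $t^3\le g$. For a fuzzy relation $R$ on any set $X$ the following are equivalent:

(i) $R$ has a $t$--completion;

(ii) $R$ is $\ast$--consistent, and no cyclic sequence of arcs, each forcing the next, contains an arc together with its reverse.

\noindent For finite $X$, one can decide (i), and find a $t$--completion if there is one, in polynomial time.
\end{theorem}

\begin{proof}
Regard each arc $\xi$ as a literal with negation $\xi^{-1}$, so that tournaments are truth assignments. By Remark \ref{rem:length}, avoiding an obstruction is a clause with at most two literals. The arrows of Lemma \ref{lem:2sat} form exactly the forcing relation. The criterion in that lemma extends to infinite sets of clauses by propositional compactness. It remains to apply Proposition \ref{prop:tour}.
\end{proof}

\section{Completions obtained from rankings}

When obstructions have three terms, the preceding method no longer applies. We show that, if a completion of sufficiently high degree exists, an admissible tournament can be found by solving linear inequalities. In this section $X$ is finite.

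Call $F:X\to\mathbb R$ a \emph{$t$--ranking} for $R$ if
\begin{equation}\label{eq:rank}
\sum_{i=1}^k\big(F(u_i)-F(v_i)\big)>0
\end{equation}
for every $t$--obstruction $(u_1,v_1),\ldots,(u_k,v_k)$.

\begin{lemma}\label{lem:lp}
Let $t^4\le g$ and let $R$ be $\ast$--consistent. In polynomial time one can decide whether $R$ has a $t$--ranking and, if so, find a $t$--completion.
\end{lemma}

\begin{proof}
By Remark \ref{rem:length} there are polynomially many inequalities (\ref{eq:rank}), with integer coefficients between $-3$ and $3$. By scaling, $>0$ can be replaced by $\ge1$. If the system has a solution $F$, list $X$ in nondecreasing order of $F$. The arcs $(u,v)$ with $u$ listed before $v$ form a tournament and satisfy $F(u)\le F(v)$. This tournament is $t$--admissible, and Proposition \ref{prop:tour} applies.
\end{proof}

Rankings will come from the next lemma. Its proof combines a form of the covering relation of a tournament \cite{miller} with a discrete form of truncated variation \cite{lochowski}.

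\begin{lemma}\label{lem:pot}
Let $\theta>0$ and $0\le3\sigma\le\theta$. Suppose that $q:X^2\to[0,\infty)$ satisfies
\[
q(x,x)=0,\qquad q(x,z)\le q(x,y)+q(y,z),\qquad q(x,y)\wedge q(y,x)\le\sigma
\]
for all $x,y,z$. Then there are $F,\nu:X\to\mathbb R$ such that:

(i) if $q(y,x)>\theta$, then $F(y)\ge F(x)$ and $\nu(y)>\nu(x)$;

(ii) if $q(y,x)>2\theta$, then $F(y)-F(x)\ge q(y,x)-2\theta+\sigma$;

(iii) if $q(v,u)\le2\theta-3\sigma$, then $F(v)-F(u)\le q(v,u)+\sigma$.
\end{lemma}

\begin{proof}
Write $x\preceq y$ if, for every $z$, $q(z,x)\le\sigma$ implies $q(z,y)\le\sigma$. This is a preorder, with two properties:

(a) if $x\preceq y$, then $q(x,y)\le\sigma$;

(b) if $x\not\preceq y$, then $q(y,x)\le2\sigma$.

\noindent For (a), take $z=x$. For (b), take $z$ with $q(z,x)\le\sigma<q(z,y)$. Then $q(y,z)\le\sigma$, and the triangle inequality applies.

Let $\nu(x)$ be the number of elements $z\preceq x$. If $q(y,x)>\theta$, then $x\preceq y$ by (b) and $y\not\preceq x$ by (a). Hence $\nu(y)>\nu(x)$.

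Let a step from $u$ to $v$ be free if $u\preceq v$, and let it cost $q(u,v)+\sigma$ otherwise. Let $d(u,v)$ be the least cost of a walk from $u$ to $v$. Then $d$ satisfies the triangle inequality, and

(c) $q-\sigma\le d\le q+\sigma$.

\noindent The upper bound is clear. For the lower bound, merge consecutive free steps. A walk with $j$ other steps then has at most $j+1$ free steps, each of $q$--length at most $\sigma$ by (a).

Put $\kappa=2\theta-2\sigma$, so that $\kappa\ge4\sigma$, and define
\[
F(y)=\max\Big\{\sum_{i=1}^k\big(d(x_i,x_{i-1})-\kappa\big)^+\ \Big|\ k\ge0,\ x_0\preceq x_1\preceq\cdots\preceq x_k=y\Big\}.
\]
A positive term requires $\nu(x_i)>\nu(x_{i-1})$, so only finitely many sums occur and the maximum exists. Extending a chain by one element gives

(d) $F(y)\ge F(x)+(d(y,x)-\kappa)^+$ whenever $x\preceq y$.

\noindent Assertions (i) and (ii) now follow from (b), (c) and (d).

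We prove (iii) by induction on the finitely many values of $F(v)$. Put $r=q(v,u)$, so that $r\le\kappa-\sigma$. The case $F(v)=0$ is clear, since $F\ge0$. Otherwise take a chain attaining $F(v)$, and let its last positive term be $d(y,x)-\kappa$. Then $x\preceq y\preceq v$, so $d(y,x)\le d(v,x)$ and $F(v)\le F(x)+d(v,x)-\kappa$. Together with (d), this yields

(e) $F(v)=F(x)+d(v,x)-\kappa$ and $d(v,x)>\kappa$.

If $x\preceq u$, then by (c), (d) and (e),
\[
F(v)-F(u)\le d(v,x)-d(u,x)\le d(v,u)\le r+\sigma.
\]
Suppose $x\not\preceq u$. We also have $u\not\preceq x$, since otherwise $d(v,x)\le d(v,u)\le r+\sigma\le\kappa$. By (b), both $q(x,u)$ and $q(u,x)$ are at most $2\sigma$. One of them is at most $\sigma$, so their sum is at most $3\sigma$. As $F(x)<F(v)$ and $q(x,u)\le2\sigma\le\kappa-\sigma$, the induction hypothesis applies to $(x,u)$. Using (e) and (c) we obtain
\begin{align*}
F(v)-F(u)&\le\big(q(x,u)+\sigma\big)+\big(r+q(u,x)+\sigma\big)-\kappa\\
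&\le r+5\sigma-\kappa\le r+\sigma.
\end{align*}
This proves (iii).
\end{proof}

\begin{proposition}\label{prop:rank}
Let $\ast$ be continuous, with a component $(g,\beta)$ for which $M<\infty$. Let $t\in(g,\beta)$ and $s\in[0,1]$, and put $\theta=f(t)$, $\sigma=f(s)$. Assume
\[
3\sigma\le\theta\quad\text{and}\quad M\le4\theta-3\sigma.
\]
If a relation $R$ on a finite set has an $s$--completion, then it has a $t$--ranking.
\end{proposition}

\begin{proof}
Let $Q$ be an $s$--completion. By Lemma \ref{lem:gen}, $q=f\circ Q$ satisfies the hypotheses of Lemma \ref{lem:pot}. Let $F,\nu$ be the resulting functions.

Consider a $t$--obstruction, with $x,y$ as in (\ref{eq:omega}), and put
\begin{align*}
b&=t^k\ast Q(v_1,u_2)\ast\cdots\ast Q(v_{k-1},u_k),\\
c&=\overline R(y,u_1)\ast\overline R(v_k,x)\ast R(x,y).
\end{align*}
Then $b\ast c\ge\omega>R(y,x)\vee g$, whereas $Q(u_1,v_k)\ast c\le Q(y,x)\ast R(x,y)\le R(y,x)$. Therefore $Q(u_1,v_k)\vee g<b\le t<\beta$. Applying $f$, and writing $r_i=q(v_i,u_{i+1})$, we get
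\begin{equation}\label{eq:long}
k\theta+\sum_{i=1}^{k-1}r_i<q(u_1,v_k)\le M.
\end{equation}

Let $k\ge2$. Then $q(u_1,v_k)>2\theta$ and $r_i<M-2\theta\le2\theta-3\sigma$. By Lemma \ref{lem:pot} (ii), (iii) and by (\ref{eq:long}),
\begin{align*}
\sum_{i=1}^k\big(F(u_i)-F(v_i)\big)
&=F(u_1)-F(v_k)-\sum_{i=1}^{k-1}\big(F(v_i)-F(u_{i+1})\big)\\
&\ge q(u_1,v_k)-2\theta+\sigma-\sum_{i=1}^{k-1}(r_i+\sigma)\\
&>(k-2)(\theta-\sigma)\ge0.
\end{align*}
If $k=1$, then $F(u_1)\ge F(v_1)$ and $\nu(u_1)>\nu(v_1)$ by Lemma \ref{lem:pot} (i). By (\ref{eq:long}) we always have $k\le3$, so there are finitely many obstructions. Thus $F+\varepsilon\nu$ is a $t$--ranking for small $\varepsilon>0$.
\end{proof}

\begin{theorem}\label{thm:four}
Let $\ast$ be continuous and $t^4\le g$. There is a polynomial algorithm which finds a $t$--completion of every finite fuzzy relation having a $1$--completion.
\end{theorem}

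\begin{proof}
If $t\le g$, use Proposition \ref{prop:two}. Otherwise $t^4<t$, so $t$ lies in a component $(\alpha,\beta)$. We have $g\le\alpha\le t^4\le g$. Hence $\alpha=g$ and $M=f(t^4)\le4f(t)<\infty$. Apply Proposition \ref{prop:rank} with $s=1$, and then Lemma \ref{lem:lp}.
\end{proof}

\section{Completions and graph colourings}

In this section a single construction shows that the preceding algorithms cannot be improved unless $\mathrm P=\mathrm{NP}$. The two main theorems follow.

Let $0<t\le s\le1$. We call the pair $(s,t)$ \emph{separating} if there are $a,e\in[0,1]$ and an integer $N\ge1$ such that
\begin{equation}\label{eq:sep}
a\le t,\qquad a\ast s<t^2\ast e,\qquad a^2\ast s<t^2\ast a,\qquad e^N\le a^3.
\end{equation}

\begin{lemma}\label{lem:sep}
(i) If $\ast$ is not the G\"odel t--norm, then $(1,1)$ is separating.

(ii) If $\ast$ is continuous and $t^3>g$, then $(t,t)$ is separating.

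(iii) If $\ast$ is continuous and $t^4>g$, then $(1,t)$ is separating.
\end{lemma}

\begin{proof}
(i) Take a non--idempotent $e$, a number $a$ with $e^2<a<e$, and $N=6$. Then $a^2\le e^2<a$ and $e^6\le a^3$.

(ii), (iii) Let $(k,s)=(3,t)$ or $(k,s)=(4,1)$, respectively. By Remark \ref{rem:gen}, some component has $k\theta<M$, where $\theta=f(t)$. In both cases $f(s)=(4-k)\theta$. Choose $\gamma>0$ with $k\theta+4\gamma<M$, and $a,e$ in the component with
\[
f(e)=\gamma,\qquad f(a)=(k-2)\theta+2\gamma.
\]
Then $f(a)>f(t)$, and
\begin{align*}
f(a\ast s)&=2\theta+2\gamma>2\theta+\gamma=f(t^2\ast e),\\
f(a^2\ast s)&=k\theta+4\gamma>k\theta+2\gamma=f(t^2\ast a).
\end{align*}
This gives the first three inequalities. The last one holds when $N\gamma\ge3f(a)$.
\end{proof}

Fix a separating pair and $a,e,N$ as in (\ref{eq:sep}). Put $\lambda=a^2\ast s$, so that
\begin{equation}\label{eq:lambda}
a^3\le\lambda<t^2\ast a\le t^3.
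\end{equation}
Let $G$ be a finite simple graph with $m\ge1$ edges, and put
\[
H=110m+30,\qquad\delta=\frac1{2H},\qquad\eta=\frac\delta N,\qquad n=\frac{51}\eta=102HN.
\]
Each vertex of $G$ will be represented by a block of alternatives placed on the real line, with better alternatives on the left. A colour will correspond to a translation of the block.

For real $r$ define
\[
\varphi(r)=\max_{j=0,1,2,\ldots}\ a^j\ast e^{\lceil(r-j)/\eta\rceil^+}.
\]
This function is nonincreasing and equals $1$ for $r\le0$. Since $\lceil\cdot\rceil^+$ is subadditive, $\varphi(r)\ast\varphi(r')\le\varphi(r+r')$. Moreover,
\begin{equation}\label{eq:phi}
\varphi(\eta)\ge e,\qquad\varphi(1)\ge a,\qquad\varphi(i+\delta)\le a^{i+1}\quad(i=0,1,2).
\end{equation}
Indeed, in $\varphi(i+\delta)$ the terms with $j\le i$ are at most $e^N\le a^3$, and the others are at most $a^{i+1}$.

A \emph{configuration} is a finite set $Y$ with a position map $\pi:Y\to\mathbb R$, not necessarily injective, in which some elements are \emph{marked} and some marked elements are \emph{walls}. For $x,y\in Y$ put:

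$\bullet$ $\Phi(x,y)=\varphi(\pi(x)-\pi(y))$;

$\bullet$ $\Omega(x,y)=a$ if $\pi(x)>\pi(y)$ and some wall has its position in $[\pi(y),\pi(x)]$, and $\Omega(x,y)=1$ otherwise;

$\bullet$ $\Delta(x,y)=1$ if $x$ is unmarked, or if $x,y$ are both marked and $\pi(x)\le\pi(y)$, and $\Delta(x,y)=s$ otherwise.

\noindent The \emph{relation of the configuration} is $S=\lambda\vee\big((\Phi\wedge\Omega)\ast\Delta\big)$.

\begin{lemma}\label{lem:conf}
$S$ is an $s$--total fuzzy preorder. If $r=\pi(y)-\pi(x)\ge0$, then:
\begin{enumerate}[(1)]
\item $S(x,y)\ge s$, and $S(x,y)=1$ if $x$ is unmarked or $y$ is marked;
\item $S(y,x)=\lambda$ if $r\ge3$, and also if $r\ge1+\delta$ and $y$ is marked;
\item $S(y,x)\le a\ast s$ if $r>0$ and $y$ is a wall;
\item $S(y,x)\ge a$ if $r\le1$ and $y$ is unmarked;
\item $S(y,x)\ge e$ if $r\le\eta$, $y$ is unmarked and no wall lies in $[\pi(x),\pi(y)]$.
\end{enumerate}
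\end{lemma}

\begin{proof}
$\Phi$ is a fuzzy preorder by the properties of $\varphi$. Suppose that $\pi(x)>\pi(z)$ and a wall lies in $[\pi(z),\pi(x)]$. For any $y$, one of the steps from $x$ to $y$ and from $y$ to $z$ moves strictly to the left over a closed interval containing this wall. Hence $\Omega$ is a fuzzy preorder. So is $\Delta$, which is the supremum of a crisp preorder and the constant $s$. It follows that $S$ is a fuzzy preorder.

For $r\ge0$ we have $\Phi(x,y)=\Omega(x,y)=1$, which gives (1) and $s$--totality. If $r>0$ and $y$ is marked, then $\Delta(y,x)=s$. If $y$ is unmarked, then $\Delta(y,x)=1$. With (\ref{eq:phi}) and $a^3\le\lambda\le a\ast s$, this gives (2)--(5).
\end{proof}

Number the edges of $G$ from $1$ to $m$, and order the two ends of each edge arbitrarily. We define disjoint configurations $X_v$, called \emph{blocks}, one for each vertex $v$. The first two rows of the table apply to every vertex $v$. The last two apply to every edge, where $j$ is its number and $(u,v)$ are its ordered ends.

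\begin{center}
\begin{tabular}{|l|c|l|l|}
\hline
Elements & Block & Position & Kind\\ \hline
$h^v_i$, $0\le i\le H$ & $X_v$ & $i$ & unmarked\\
$p^v_i$, $1\le i\le H$ & $X_v$ & $i+i\delta$ & marked, not a wall\\
$o^j_k$, $0\le k\le n$ & $X_u$ & $110j+k/n$ & wall\\
$z^j_k$, $0\le k\le n$ & $X_v$ & $110j-25+k\eta$ & unmarked\\ \hline
\end{tabular}
\end{center}

\noindent Thus the walls of edge $j$ lie in $[110j,110j+1]$, and its elements $z^j_k$ lie in $[110j-25,110j+26]$. These two chains will force the blocks of adjacent vertices to be shifted against each other.

Let $S_v$ be the relation of the configuration $X_v$. On the union of the blocks define
\[
R_G(x,y)=\begin{cases}
S_v(x,y)&\text{if }x,y\in X_v,\\
\lambda\vee\big(S_u(x,h^u_0)\ast S_v(h^v_{60},y)\big)&\text{if }x\in X_u,\ y\in X_v,\ u\ne v.
\end{cases}
\]
By Lemma \ref{lem:conf} (1), (2), for all vertices $u,v$, equal or not,
\begin{equation}\label{eq:link}
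R_G(h^u_0,h^v_{60})=1,\qquad R_G(h^v_{60},h^u_0)=\lambda.
\end{equation}

\begin{lemma}\label{lem:glue}
(i) $R_G$ is a fuzzy preorder.

(ii) Let $Y$ be a union of blocks. Let $Q$ be a fuzzy preorder on $Y$ which agrees with $R_G$ inside each block and on the pairs in (\ref{eq:link}) that lie in $Y$. Then $Q\vee\lambda$ is a $\ast$--compatible extension of the restriction of $R_G$ to $Y$.
\end{lemma}

\begin{proof}
All values of $R_G$ are at least $\lambda$.

(i) Reflexivity is clear. Let $x\in X_u$, $y\in X_v$, $z\in X_w$. If $u=v$ or $v=w$, then $R_G(x,y)\ast R_G(y,z)\le R_G(x,z)$ by the $\ast$--transitivity of $S_v$. If $u\ne v\ne w$, the left side is at most
\[
\lambda\vee\big(S_v(h^v_{60},y)\ast S_v(y,h^v_0)\big)\le\lambda\vee S_v(h^v_{60},h^v_0)=\lambda.
\]

(ii) The relation $Q\vee\lambda$ satisfies the same hypotheses, so we may assume $Q\ge\lambda$. Only pairs $x\in X_u$, $y\in X_v$ with $u\ne v$ need to be checked. Put $c=Q(x,h^u_0)\ast Q(h^v_{60},y)$, so that $R_G(x,y)=\lambda\vee c$. Since $Q(h^u_0,h^v_{60})=1$, we have $Q(x,y)\ge c$, hence $Q(x,y)\ge R_G(x,y)$. Also $Q(y,x)\ast c\le Q(h^v_{60},h^u_0)=\lambda$. Therefore $Q(y,x)\ast R_G(x,y)\le\lambda\le R_G(y,x)$.
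\end{proof}

\begin{lemma}\label{lem:yes}
If a set $U$ of vertices induces a $3$--colourable subgraph, then the restriction of $R_G$ to $Y=\bigcup_{v\in U}X_v$ has an $s$--completion.
\end{lemma}

\begin{proof}
Let $c:U\to\{0,1,2\}$ be a proper colouring. Make $Y$ into one configuration by adding $27c(v)$ to all positions in $X_v$, and let $Q$ be its relation. It is an $s$--total fuzzy preorder, and $Q\ge\lambda$. We verify the hypotheses of Lemma \ref{lem:glue} (ii).

The new position of $h^v_{60}$ exceeds that of $h^u_0$ by at least $60-54=6$. By Lemma \ref{lem:conf} (1), (2), $Q$ has the values prescribed in (\ref{eq:link}).

Next, in the new configuration every wall is at distance at least $1$ from every element $z^j_k$. To see this, use the original coordinates of the block of $z^j_k$, in which this element lies in $[110j-25,110j+26]$. The walls of edge $j$, if present in $Y$, are shifted by $\pm27$ or $\pm54$, because the colouring is proper. So their positions are at least $110j+27$ or at most $110j-26$. The walls of the other edges are shifted by at most $54$, so their positions are at least $110j+56$ or at most $110j-55$.

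Finally, let $x,y\in X_v$. The values $\Phi(x,y)$ and $\Delta(x,y)$ are the same in $X_v$ and in $Y$. So is $\Omega(x,y)$ if $\pi(x)\le\pi(y)$. If $\pi(x)-\pi(y)\ge\delta$, then $\Phi(x,y)\le a$ by (\ref{eq:phi}), and $\Omega$ has no effect on $\Phi\wedge\Omega$. Suppose $0<\pi(x)-\pi(y)<\delta$. The elements $h^v_i$, $p^v_i$ are pairwise at distance at least $\delta$, so one of $x,y$ is a wall or an element $z^j_k$. In the first case $\Omega(x,y)=a$ in both configurations. In the second case $\Omega(x,y)=1$ in both, by the preceding paragraph. Thus $Q=S_v$ on $X_v$.
\end{proof}

\begin{lemma}\label{lem:no}
If $R_G$ has a $t$--completion, then $G$ is $3$--colourable.
\end{lemma}

\begin{proof}
Let $Q$ be a $t$--completion. Write $x\rhd y$ if $Q(x,y)\ge t$. For all $x,y$ we have $x\rhd y$ or $y\rhd x$. Write $x\ll y$ if $R_G(x,y)=1$ and $R_G(y,x)=\lambda$. In that case $Q(y,x)=\lambda$, by (\ref{eq:keep}). By Lemma \ref{lem:conf}, the following hold inside a block:

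$\bullet$ $x\ll y$ if $y$ is marked and $\pi(y)-\pi(x)\ge1+\delta$;

$\bullet$ $Q(x,y)\ge a$ if $\pi(x)\le\pi(y)$, and $Q(h^v_i,h^v_{i-1})\ge a$.

\noindent We shall use two rules:

(a) if $x\rhd y$, $Q(x',x)\ge a$ and $y\ll y'$, then $x'\rhd y'$;

(b) if $x\rhd y$, $x'\ll x$ and $Q(y,y')\ge a$, then $x'\rhd y'$.

\noindent If the conclusion failed, we would have $y'\rhd x'$. In (a), the walk $y',x',x,y$ would give $Q(y',y)\ge t^2\ast a>\lambda$. In (b), the walk $x,y,y',x'$ would give $Q(x,x')\ge t^2\ast a>\lambda$. Both are impossible.

\emph{Step 1: orienting the edges.} Fix edge $j$, and omit the superscript $j$. We claim that $o_0\rhd z_0$ or $z_n\rhd o_n$. If the first assertion fails, then $z_0\rhd o_0$. Suppose $z_k\rhd o_k$ with $k<n$. By Lemma \ref{lem:conf} (1), (3) and (\ref{eq:keep}), $Q(o_{k+1},o_k)\le a\ast s$. The walls in the block of $z_k$ belong to other edges, so Lemma \ref{lem:conf} (5) gives $Q(z_{k+1},z_k)\ge e$. If $o_{k+1}\rhd z_{k+1}$, then $Q(o_{k+1},o_k)\ge t^2\ast e$, contrary to (\ref{eq:sep}). Hence $z_{k+1}\rhd o_{k+1}$, and the claim follows by induction.

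In either case we can name the ends of the edge $u,v$ so that $x\rhd y$ for some $x\in X_u$, $y\in X_v$ with
\[
\pi(x)=l,\qquad\pi(y)=l-25,\qquad l\in\{110j,\,110j+26\}.
\]
Choose one such naming, and orient the edge from $u$ to $v$.

\emph{Step 2: moving the comparison to the left.} From $x\rhd y$, rule (a) gives $p^u_{l-1}\rhd p^v_{l-23}$. Rule (b) then gives $p^u_{l-2}\rhd h^v_{l-22}$. For $21\le i\le l-2$ we have $p^u_{i-1}\ll p^u_i$ and $h^u_{i-1}\ll p^u_i$. Hence, by rule (b),
\[
p^u_i\rhd h^v_{i-20}\quad\text{implies}\quad p^u_{i-1}\rhd h^v_{i-21}\ \text{ and }\ h^u_{i-1}\rhd h^v_{i-21}.
\]
Since $l\ge110$, downward induction shows that every edge oriented from $u$ to $v$ satisfies
\[
h^u_{60}\rhd h^v_{40},\qquad h^u_{40}\rhd h^v_{20},\qquad h^u_{20}\rhd h^v_0.
\]

\emph{Step 3: the colouring.} A directed walk $v_0,v_1,v_2,v_3$ would give
\[
h^{v_0}_{60}\rhd h^{v_1}_{40}\rhd h^{v_2}_{20}\rhd h^{v_3}_0,
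\]
and so $Q(h^{v_0}_{60},h^{v_3}_0)\ge t^3>\lambda$ by (\ref{eq:lambda}). This is impossible, since $h^{v_3}_0\ll h^{v_0}_{60}$ by (\ref{eq:link}). As in the Gallai--Roy theorem \cite{roy}, colour each vertex by the largest number of edges in a directed walk starting there. The colour is $0$, $1$ or $2$, and it decreases strictly along each oriented edge.
\end{proof}

\begin{proposition}\label{prop:hard}
Let $(s,t)$ be separating. There is a finite set $D\subseteq[0,1]$ such that, among finite fuzzy preorders with values in $D$, it is NP--hard to distinguish those having an $s$--completion from those having no $t$--completion.
\end{proposition}

\begin{proof}
Since $e^N\le a^3\le\lambda$, every value of $S_v$ is $\lambda$ or has the form $a^i\ast e^j\ast s^k$ with $i\le2$, $j<N$, $k\le1$. Let $D$ consist of the $\ast$--products of two such numbers. It does not depend on $G$, and it contains all values of $R_G$.

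The blocks have polynomially many elements. The terms of $\varphi$ which are at most $a^3$ can be ignored. So $R_G$ is computed in polynomial time from the rational positions and a fixed finite table. By Lemmas \ref{lem:glue} (i), \ref{lem:yes} and \ref{lem:no}, the map $G\mapsto R_G$ is the required reduction from $3$--colourability.
\end{proof}

\begin{theorem}\label{thm:A}
Let $\ast$ be a left--continuous t--norm.

(i) If $\ast$ is the G\"odel t--norm, a fuzzy relation has a strongly total, $\ast$--transitive, $\ast$--compatible extension iff it is $\ast$--consistent.

(ii) For every other $\ast$, deciding whether such an extension exists is NP--hard, even for finite fuzzy preorders with values in a fixed finite set.
\end{theorem}

\begin{proof}
For (i), apply Proposition \ref{prop:two} with $t=g=1$. For (ii), apply Lemma \ref{lem:sep} (i) and Proposition \ref{prop:hard}.
\end{proof}

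Part (i) is the counterpart, for compatible extensions, of the result of \cite{bk} on the minimum.

\begin{theorem}\label{thm:B}
Let $\ast$ be a continuous t--norm and $0<t\le1$.

(i) If $t^2\le g$, every $\ast$--consistent fuzzy relation has a $t$--completion. Otherwise some fuzzy preorder on four alternatives has none.

(ii) If $t^3\le g$, the existence of a $t$--completion of a finite fuzzy relation is decidable in polynomial time. Otherwise it is NP--hard, even for fuzzy preorders.

(iii) If $t^4\le g$, a $t$--completion can be found in polynomial time for every finite fuzzy relation having a $1$--completion. Otherwise it is NP--hard to distinguish the finite fuzzy preorders having a $1$--completion from those having no $t$--completion.
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{prop:two} and Example \ref{ex:four}. The algorithms are given by Theorems \ref{thm:three} and \ref{thm:four}. The hardness assertions follow from Lemma \ref{lem:sep} (ii), (iii) and Proposition \ref{prop:hard}.
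\end{proof}

\section{Particular cases and consequences}

We now specialize the main theorems to the usual t--norms and return to the rationality of choice.

For the \L ukasiewicz t--norm $a\ast b=(a+b-1)^+$ we have $g=0$, and $t^k=0$ iff $t\le1-1/k$. The thresholds of Theorem \ref{thm:B} are therefore $1/2$, $2/3$ and $3/4$.

For a finite $\ast$--consistent relation $R$, let $\operatorname{tot}(R)$ be the largest $t$ for which $R$ has a $t$--completion. It exists by Proposition \ref{prop:tour}: there are finitely many tournaments, and by left--continuity the degrees at which a given tournament is admissible form a closed interval.

\begin{theorem}\label{thm:approx}
Let $\ast$ be the \L ukasiewicz t--norm. There is a polynomial algorithm which, given a finite $\ast$--consistent relation $R$ with rational values, finds a $t$--completion with $t\ge\frac34\operatorname{tot}(R)$. Unless $\mathrm P=\mathrm{NP}$, the factor $3/4$ cannot be replaced by a larger constant.
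\end{theorem}

\begin{proof}
For $t\le3/4$, obstructions have at most three terms. For a fixed sequence of at most three arcs and fixed $x,y$, the condition $\omega>R(y,x)$ has the form $t>\tau$, where $\tau$ is a rational number obtained by solving one linear inequality. Let $\mathcal T$ consist of $2/3$, $3/4$ and all these numbers $\tau$ which lie in $[0,3/4]$. It has polynomial size. For each $t'\in\mathcal T$, run the algorithm of Theorem \ref{thm:three} if $t'\le2/3$, and that of Lemma \ref{lem:lp} otherwise. Return the completion found for the largest successful $t'$.

Let $s=\operatorname{tot}(R)$ and $t=3s/4$. Let $t'$ be the least element of $\mathcal T$ with $t'\ge t$. The $t$--obstructions and the $t'$--obstructions coincide. It suffices to show that the run for $t'$ succeeds.

If $s\le8/9$, then $t'\le2/3$. Since $t\le s$, there is a $t$--admissible tournament, so the run succeeds. If $s>8/9$, then $t'>2/3$. Take $f(x)=1-x$ and $M=1$. Then $\sigma=1-s<1/9$ and $\theta=1-t=(1+3\sigma)/4$ satisfy $3\sigma\le\theta$ and $M=4\theta-3\sigma$. Proposition \ref{prop:rank} gives a $t$--ranking, so the run succeeds again.

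Finally, let $\rho\in(3/4,1]$ be rational. In Lemma \ref{lem:sep} (iii) the first three inequalities of (\ref{eq:sep}) were obtained strictly, so $a,e$ can be chosen rational for the pair $(1,\rho)$, with $N$ large enough. An algorithm with factor $\rho$ would return a $\rho$--total completion of $R_G$ exactly when $G$ is $3$--colourable.
\end{proof}

For a t--conorm $\oplus$, a relation $Q$ is \emph{$\oplus$--connected} if $Q(x,y)\oplus Q(y,x)=1$ for all $x,y$ (see \cite{raventos}). An example is the condition $Q(x,y)+Q(y,x)\ge1$.

\begin{corollary}
Let $\ast$ be the product t--norm.

(i) It is NP--hard to approximate $\operatorname{tot}(R)$ within any positive constant factor.

(ii) For every continuous t--conorm $\oplus$, it is NP--hard to decide whether a finite fuzzy preorder has a $\oplus$--connected, $\ast$--transitive, $\ast$--compatible extension.
\end{corollary}

\begin{proof}
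Here $t^4>0=g$ for all $t>0$, so (i) follows from Theorem \ref{thm:B} (iii). For (ii), choose $t>0$ with $t\oplus t<1$. Every strongly total fuzzy preorder is $\oplus$--connected, and every $\oplus$--connected one is $t$--total. Apply Theorem \ref{thm:B} (iii) again.
\end{proof}

The next consequence does not depend on any assumption from complexity theory.

\begin{corollary}
Let $\ast$ be a left--continuous t--norm other than the G\"odel t--norm. For every $k$ there is a finite fuzzy preorder which has no $1$--completion, although each of its restrictions to at most $k$ alternatives has one.
\end{corollary}

\begin{proof}
Let $G$ consist of an odd cycle of length greater than $k$ and one further vertex joined to all the others. It is not $3$--colourable, but all its proper induced subgraphs are. Any $k$ alternatives lie in at most $k$ blocks. Apply Lemmas \ref{lem:yes} and \ref{lem:no} with $s=t=1$.
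\end{proof}

Consider a family of crisp menus $B\subseteq X$. By a \emph{fuzzy choice function} we mean a map $C$ assigning to each menu $B$ a function $C(B):B\to[0,1]$ which takes the value $1$ somewhere. It is \emph{rationalized} by $Q$ if $C(B)(x)=\bigwedge_{y\in B}Q(x,y)$ for all $B$ and $x\in B$. Theorem \ref{thm:richter} then has the following counterpart.

\begin{theorem}
Let $\ast$ be left--continuous, and consider fuzzy choice functions which are rationalized by a fuzzy preorder.

(i) For the G\"odel t--norm, each of them is rationalized by a strongly total fuzzy preorder.

(ii) For every other $\ast$, it is NP--hard to decide whether a strongly total fuzzy preorder rationalizes a given one on a finite set, even if all menus have two elements.
\end{theorem}

\begin{proof}
Let the fuzzy preorder $R$ rationalize $C$. We first show that every $1$--completion $Q$ of $R$ rationalizes $C$. Given $B$, choose $b\in B$ with $C(B)(b)=1$. Then $R(b,y)=1$ for all $y\in B$. By $\ast$--transitivity and (\ref{eq:keep}), for $x\in B$,
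\[
\bigwedge_{y\in B}Q(x,y)=Q(x,b)=R(x,b)=\bigwedge_{y\in B}R(x,y).
\]
Part (i) now follows from Theorem \ref{thm:A} (i).

For (ii), construct $R_G$ with $s=t=1$. Take as menus the two--element sets $\{x,y\}$ with $R_G(x,y)\vee R_G(y,x)=1$, and put $C(\{x,y\})(x)=R_G(x,y)$. Then $R_G$ rationalizes $C$. If $G$ is $3$--colourable, $R_G$ has a $1$--completion, which rationalizes $C$.

Conversely, let a strongly total fuzzy preorder $Q$ rationalize $C$. The menus include all pairs inside a block, by Lemma \ref{lem:conf} (1), and the pairs in (\ref{eq:link}). So $Q$ agrees with $R_G$ on these pairs. By Lemma \ref{lem:glue} (ii), $Q\vee\lambda$ is a $1$--completion of $R_G$. By Lemma \ref{lem:no}, $G$ is $3$--colourable.
\end{proof}

\section{Conclusions}

The results can be summarized as follows.

(a) Unless $\mathrm P=\mathrm{NP}$, the minimum is the only left--continuous t--norm for which a polynomially testable condition characterizes the finite relations with a strongly total, transitive, compatible extension. For all the others, rationalizability by a strongly total fuzzy preorder is NP--hard as well.

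(b) For continuous t--norms, the position of $t^2$, $t^3$ and $t^4$ relative to $g$ determines whether degree $t$ is always attainable by consistent relations, efficiently decidable, or efficiently attainable when degree $1$ is possible. This answers the second problem of \cite{georgescu} for these t--norms and the indicator of strong totality, with transitivity and compatibility kept exact.

(c) For the \L ukasiewicz t--norm, the largest attainable degree can be approximated within the factor $3/4$, which is optimal unless $\mathrm P=\mathrm{NP}$.

Three questions remain open.

(1) To classify the degrees $t<1$ for t--norms which are left--continuous but not continuous. Proposition \ref{prop:two}, Theorem \ref{thm:three} and Proposition \ref{prop:hard} apply to them, but our choice of parameters in Lemma \ref{lem:sep} (ii), (iii) uses continuity.

(2) To find, for the \L ukasiewicz t--norm, all pairs $t<s<1$ for which a $t$--completion can be computed efficiently whenever an $s$--completion exists.

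(3) To determine how the thresholds change when transitivity and compatibility are also required only to a given degree.

\end{document}
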